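# Circular Soft Addressing without the Continuous Limit: From Codebook Moments to Softmax Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft addressing stores key-value history in finitely many slots and compares a query with a key through the overlap of their address distributions. Xiao, Dong, Li, and Xing (2026) proved that, for a circular codebook, this overlap locally approximates the exponential kernel of softmax attention. Their proof passes to an infinite codebook and returns to the finite one through a Fourier–Bessel expansion and a tail estimate. We give a proof that stays with the finite codebook. The approximation theorem follows from three moments of the regular polygon and Taylor's formula. Its explicit version follows by averaging two polynomial bounds on the exponential. We recover the original error bound for every codebook size and for separate read and write concentrations. With at least four codes, our bound is smaller and holds for all inputs. With at least six, the finite-codebook correction disappears.

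## 1 Introduction

Softmax attention weights each past token by the exponential of a query-key dot product. Linear attention replaces this kernel by an inner product of feature vectors, so that the past fits in a state of fixed size. Xiao et al. (2026) connect the two through a restricted form of the RAM-Net architecture, whose features are products of softmax distributions over equally spaced points on a circle. Their main theorem says that the overlap of these features locally reproduces the exponential kernel.

That theorem concerns a finite sum, with only four terms per factor in their default configuration. Its proof, however, replaces the sum by a Bessel function and then bounds the infinitely many Fourier modes that separate the two. Can the finite sum be handled directly?

We show that it can. The logarithm of the overlap is a second difference of the log-partition function of the codebook. The first three moments of the codebook make this function quadratic up to a fourth-order error, and the second difference of the quadratic is the required dot product. This proves the main theorem (Theorem 1).

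The same viewpoint gives the explicit error bound (Theorem 2). We bound the exponential above by a cubic and below by a quintic, and average both over the codebook. Our two theorems are numbered to match those of Xiao et al., and our proofs use no result from their paper. Sec. 4 identifies the ideas that we take from it and from other work.

## 2 Background

### 2.1 Circular Soft Addressing: The Overlap Kernel

We use the construction of Xiao et al. (2026), writing $d$ for their codebook size $d_p$ and omitting token indices. The codes and the soft assignment of $\mathbf x\in\mathbb R^2$ are

$$
\mathbf c_j=\Big(\cos\frac{2\pi j}{d},\ \sin\frac{2\pi j}{d}\Big)^{\!\top},\qquad
p(j\mid\mathbf x)=\frac{\exp(\mathbf c_j^\top\mathbf x)}{\sum_{\ell=0}^{d-1}\exp(\mathbf c_\ell^\top\mathbf x)},\qquad 0\le j<d .
$$

A query $\mathbf q$ and a key $\mathbf k$ each consist of $U$ blocks $\mathbf q^{(u)},\mathbf k^{(u)}\in\mathbb R^2$. Given read and write concentrations $\beta_r,\beta_w\ge0$, put

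$$
\mathbf x_u=\beta_r\mathbf q^{(u)},\qquad \mathbf y_u=\beta_w\mathbf k^{(u)},\qquad
M=\max_{0\le u<U}\max\{\|\mathbf x_u\|,\|\mathbf y_u\|\},
$$

where all norms are Euclidean. On the address space $\mathcal A=\{0,\dots,d-1\}^U$, the read and write distributions are $r(\mathbf a)=\prod_u p(a^{(u)}\mid\mathbf x_u)$ and $w(\mathbf a)=\prod_u p(a^{(u)}\mid\mathbf y_u)$. The **address overlap** and its **matching error** are

$$
\kappa_{\mathcal A}(\mathbf q,\mathbf k)=|\mathcal A|\sum_{\mathbf a\in\mathcal A}r(\mathbf a)w(\mathbf a),\qquad
\mathcal E=\log\kappa_{\mathcal A}(\mathbf q,\mathbf k)-\frac{\beta_r\beta_w}{2}\,\mathbf q^\top\mathbf k .
$$

### 2.2 Existing Analysis: Comparison with an Infinite Codebook

Theorem 1 of Xiao et al. treats $d\ge4$ and $\beta_r=\beta_w$, and its proof shows that $\mathcal E$ vanishes to fourth order as $M\to0$. They deduce it from their Theorem 2, which is the bound

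$$
|\mathcal E|\le U\Big[\frac{M^4}{4}+\frac{3\xi}{1-\xi}\Big]
\qquad\text{whenever}\qquad \xi:=\frac{2e^MM^d}{d!}<1. \tag{1}
$$

The first term comes from estimates on the Bessel function $I_0$, which describes the limit $d\to\infty$. The second term pays for the return to finite $d$. It requires a Fourier–Bessel expansion, a bound on every ratio $I_n/I_0$, the summation of the resulting tail, and a conversion from relative to logarithmic error. We need neither the limit nor the return.

## 3 Softmax Matching from a Finite Codebook

Sec. 3.1 expresses the matching error through one function on the plane and computes the **codebook moments**. Sec. 3.2 uses three of them to prove the approximation theorem. Sec. 3.3 describes the **explicit bound**, which is proved in Appendix A.

### 3.1 Reduction to One Block via the Partition Function

**Error identity.** Let $\mathbb E$ denote the average over $j\in\{0,\dots,d-1\}$, and define

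$$
Z(\mathbf x)=\mathbb E\exp(\mathbf c_j^\top\mathbf x),\qquad
\eta(\mathbf x)=\frac{\|\mathbf x\|^2}{4}-\log Z(\mathbf x).
$$

We have $p(j\mid\mathbf x)=\exp(\mathbf c_j^\top\mathbf x)/(dZ(\mathbf x))$, so summing over each coordinate of $\mathbf a$ gives

$$
\kappa_{\mathcal A}(\mathbf q,\mathbf k)
=\prod_u\Big[d\sum_j p(j\mid\mathbf x_u)\,p(j\mid\mathbf y_u)\Big]
=\prod_u\frac{Z(\mathbf x_u+\mathbf y_u)}{Z(\mathbf x_u)Z(\mathbf y_u)} .
$$

Take logarithms and use $\|\mathbf x+\mathbf y\|^2-\|\mathbf x\|^2-\|\mathbf y\|^2=2\mathbf x^\top\mathbf y$. The result is

$$
\mathcal E=\sum_u\big[\eta(\mathbf x_u)+\eta(\mathbf y_u)-\eta(\mathbf x_u+\mathbf y_u)\big]. \tag{2}
$$

**Codebook moments.** Write $\mathbf x=\rho(\cos\theta,\sin\theta)^\top$ with $\rho\ge0$, and let $X=\mathbf c_j^\top\mathbf x$. Then $|X|\le\rho$ and $Z(\mathbf x)=\mathbb Ee^X$. Also $X=\frac\rho2(e^{i\varphi}+e^{-i\varphi})$, where $\varphi=\theta-2\pi j/d$. The geometric sum $\mathbb Ee^{im\varphi}$ equals $e^{im\theta}$ if $d$ divides the integer $m$, and is zero otherwise. The binomial theorem therefore gives

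$$
\mathbb EX^n=\Big(\frac\rho2\Big)^{n}\sum_{\substack{0\le\ell\le n\\ d\,\mid\, n-2\ell}}\binom n\ell\cos\big((n-2\ell)\theta\big). \tag{3}
$$

For $n<d$, only a term with $n=2\ell$ can occur. In particular,

$$
\mathbb EX=0,\qquad \mathbb EX^2=\frac{\rho^2}{2},\qquad \mathbb EX^3=0\qquad(d\ge4). \tag{4}
$$

### 3.2 Local Approximation via Three Moments

**Theorem 1 (Local softmax matching; Xiao et al., 2026).** *Fix $U$ and $d\ge4$. Let $\beta_r=\beta_w=\beta$ and $\delta_u=\beta(\|\mathbf q^{(u)}\|+\|\mathbf k^{(u)}\|)$. As $\max_u\delta_u\to0$, we have $\mathcal E=O(\sum_u\delta_u^4)$, and hence*

$$
\kappa_{\mathcal A}(\mathbf q,\mathbf k)=\exp\Big(\frac{\beta^2}{2}\mathbf q^\top\mathbf k\Big)\Big[1+O\Big(\sum_u\delta_u^4\Big)\Big].
$$

*Proof.* For $\rho\le1$, Taylor's formula gives $e^X=1+X+X^2/2+X^3/6+O(\rho^4)$, with an absolute implied constant. Averaging and using (4),

$$
Z(\mathbf x)=1+\frac{\rho^2}{4}+O(\rho^4),\qquad\text{so}\qquad \eta(\mathbf x)=O(\rho^4).
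$$

The three arguments of $\eta$ in the $u$-th summand of (2) have norm at most $\delta_u$. Thus $\mathcal E=O(\sum_u\delta_u^4)$, and the second claim follows from $e^{\mathcal E}=1+O(|\mathcal E|)$. ∎

### 3.3 Explicit Error Bound via Polynomial Inequalities

To obtain constants, we replace Taylor's approximation by one polynomial inequality in each direction. Theorem 2 in Appendix A.1 then gives, for all $\beta_r,\beta_w\ge0$ and all $\mathbf q,\mathbf k$,

$$
\frac{|\mathcal E|}{U}\le
\begin{cases}
M^4/3, & d=4,\\[2pt]
M^4/4+M^5/60, & d=5,\\[2pt]
M^4/4, & d\ge6 .
\end{cases}
$$

Each of these bounds implies (1), and none needs the condition $\xi<1$. Codebooks with $d\le3$ lie outside Theorem 1, but (1) makes sense for them too, and Appendix A.2 proves it there.

## 4 Related Work

### 4.1 Address Overlaps and Kernel Features

The closest work is Xiao et al. (2026), which contains the only earlier proof of Theorem 1 and (1) that we know. The factorization through $Z$ and the splitting of the error into three remainders come from that paper, and we rederived them in Sec. 3.1. Its authors also use the comparison $(1+\rho^2/8)^2\le I_0(\rho)\le e^{\rho^2/4}$ and take logarithms of it. Appendix A.1 uses the same two comparison functions.

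Dennis et al. (2026) give a product formula for the overlap over the codebook of all sign vectors. After a rotation and rescaling, this is the circular overlap with $d=4$. The positive random features of Choromanski et al. (2021) rest on the exactly quadratic log-partition function of a Gaussian. Dao et al. (2017) analyze deterministic kernel features by combining exact low-order moments with Taylor's formula. Our proof of Theorem 1 applies that standard principle to the address overlap.

### 4.2 Polynomial Bounds on Exponential Averages

The moment identities (4) are instances of the classical fact that a regular $d$-gon is a spherical $(d-1)$-design (Delsarte et al., 1977). Bounding a sum over a design by averaging a polynomial majorant or minorant is the Delsarte–Yudin method; see Boyvalenkov et al. (2022). Our cubic majorant is the Hermite interpolant at $-\rho,0,0,\rho$, which is a special case of Borodachov (2022, Lemma 3.1). We verify it directly, by applying the chord argument familiar from Hoeffding (1963) to the function $(e^z-1-z)/z^2$ familiar from Bennett's inequality (Bennett, 1962). These tools are not new. Our contribution is to apply them to the finite codebook, which removes the need to compare it with an infinite one.

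## 5 Conclusion and Limitations

The circular address overlap approximates the softmax kernel because the codebook has vanishing first and third moments and an isotropic second moment. Moments up to order five suffice to recover and improve the known explicit bound. Our bound holds for all inputs, but it guarantees a close approximation only when $UM^4$ is small. Like the original theorem, it concerns the full address distributions and does not cover Top-$K$ truncation or unrestricted projections.

## A Explicit Bounds and Further Analysis

We keep the notation of Sec. 3.1 and write $Z$ for $Z(\mathbf x)$. We use two elementary inequalities: $\cosh v\le e^{v^2/2}$ for real $v$, and $\log(1+v)\ge v-v^2/2$ for $v\ge0$.

### A.1 Quantitative Extension of Theorem 1

**Theorem 2 (Global error bound with separate concentrations).** *Let $\beta_r,\beta_w\ge0$ and $\mathbf q,\mathbf k\in\mathbb R^{2U}$ be arbitrary.*

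*(a) For $d\ge4$, set $\varepsilon(\rho)=2(\rho/2)^d/d!$ if $d\in\{4,5\}$, and $\varepsilon(\rho)=0$ if $d\ge6$. Then*

$$
|\mathcal E|\le U\Big[\frac{M^4}{4}+\varepsilon(2M)\Big].
$$

*(b) For $1\le d\le3$, we have $|\mathcal E|\le3U\xi$.*

*Since $\varepsilon(2M)\le\xi$, the bound (1) follows for every $d\ge1$.*

*Proof of (a).* Put $h(\rho)=\rho^4/64+\varepsilon(\rho)$. It suffices to prove

$$
0\le\eta(\mathbf x)\le h(\rho). \tag{5}
$$

Indeed, $h$ is increasing, so (5) places each summand of (2) in $[-h(2M),\,2h(M)]$, and $2h(M)\le h(2M)=M^4/4+\varepsilon(2M)$. As $\eta(\mathbf 0)=0$, we may assume $\rho>0$.

**A cubic above the exponential.** The function $(e^z-1-z)/z^2=\int_0^1(1-v)e^{vz}\,dv$ is convex, so on $[-\rho,\rho]$ it lies below its chord. Multiplying this inequality by $z^2$ gives

$$
e^z\le1+z+\frac{\cosh\rho-1}{\rho^2}\,z^2+\frac{\sinh\rho-\rho}{\rho^3}\,z^3\qquad(|z|\le\rho). \tag{6}
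$$

Set $z=X$ and average using (4):

$$
Z\le\frac{1+\cosh\rho}{2}=\cosh^2\frac\rho2\le e^{\rho^2/4}.
$$

This is the left inequality in (5).

**A quintic below the exponential.** For real $z$ we have $e^z\ge\sum_{n=0}^5z^n/n!$, because the Lagrange remainder is nonnegative. Set $z=X$ and average using (3). The terms with $n=2\ell$ contribute

$$
1+\frac{\rho^2}{4}+\frac{\rho^4}{64}=\Big(1+\frac{\rho^2}{8}\Big)^2 .
$$

Since $n\le5$ and $d\ge4$, any other term has $|n-2\ell|=d$, and parity then forces $n=d$. Such terms occur only for $d\in\{4,5\}$, and they contribute $\varepsilon(\rho)\cos d\theta$. Also $Z\ge1+\mathbb EX=1$. Therefore

$$
\Big(1+\frac{\rho^2}{8}\Big)^2\le Z+\varepsilon(\rho)\le Ze^{\varepsilon(\rho)} .
$$

Taking logarithms gives $\log Z\ge\rho^2/4-\rho^4/64-\varepsilon(\rho)$, which is the right inequality in (5). ∎

### A.2 Codebooks with at Most Three Codes

*Proof of Theorem 2(b).* The three arguments of $\eta$ in each summand of (2) have norms at most $M$, $M$, and $2M$.

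**One code.** Here $\kappa_{\mathcal A}=1$, so $|\mathcal E|\le UM^2/2\le6UMe^M=3U\xi$.

**Two codes.** Here $Z=\cosh(\rho\cos\theta)\in[1,e^{\rho^2/2}]$, so $|\eta(\mathbf x)|\le\rho^2/4$. By (2), $|\mathcal E|\le\frac32UM^2\le3U\xi$.

**Three codes.** Formula (3) gives $\mathbb EX=0$, $\mathbb EX^2=\rho^2/2$, and $|\mathbb EX^3|\le\rho^3/4$. By Taylor's formula, $\sinh\rho-\rho\le\frac{\rho^3}{6}\cosh\rho\le\frac{\rho^3}{3}\cosh^2\frac\rho2$. Averaging (6) thus yields

$$
Z\le\Big(1+\frac{\rho^3}{12}\Big)\cosh^2\frac\rho2\le\exp\Big(\frac{\rho^2}{4}+\frac{\rho^3}{12}\Big).
$$

Averaging $e^z\ge1+z+z^2/2+z^3/6$ and using $Z\ge1$ yields

$$
1+\frac{\rho^2}{4}\le Z+\frac{\rho^3}{24}\le Ze^{\rho^3/24}.
$$

Together these give $|\eta(\mathbf x)|\le\rho^3/12+\rho^4/32$. By (2),

$$
|\mathcal E|\le U\Big(\frac{10}{12}M^3+\frac{18}{32}M^4\Big)\le UM^3(1+M)\le UM^3e^M=3U\xi .\qquad∎
$$
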